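\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\U{\mathbb{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{R-regularity, piecewise smooth retractions, and a characterization of the
relaxed constant positive linear dependence constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R-regularity is an error bound for a parametric system of inequalities and equations
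which is uniform in the parameter. Mehlitz and Minchenko derived it from the relaxed
constant positive linear dependence constraint qualification (RCPLD) under additional
assumptions. We show that RCPLD at a single point, with no convexity, boundedness, or
semicontinuity, is equivalent to R-regularity with respect to all parameters and
right-hand sides for which the system is locally solvable. The exact modulus is the
Hoffman constant of the Jacobian at this point. Moreover, for smooth data, the error
bound is realized by a piecewise smooth retraction onto the feasible sets, although the
Euclidean projection need not be Lipschitz continuous. Our construction yields such a
retraction for every smooth R-regular system, together with a necessary and sufficient
criterion for R-regularity. We apply these results to solution mappings of convex programs
and to partial calmness in bilevel optimization.
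\end{abstract}

\noindent\textbf{MSC:} 49J53, 90C30, 90C31

\section{Introduction}

Stability results in parametric and bilevel optimization often rest on the possibility of
replacing an almost feasible point by a feasible one, at a cost proportional to the
constraint violation. If the constant of proportionality is locally independent of the
parameter, one speaks of \emph{R-regularity} or \emph{Robinson stability}. This paper is
concerned with exact conditions for this property, and with the question whether the
feasible point can be chosen as a well-behaved function of the data.

We consider the mapping $\Gamma\colon\R^n\rightrightarrows\R^m$ given by
\begin{equation}\label{eq:Gamma}
 \Gamma(x):=\{y\in\R^m\mid h_i(x,y)\le 0\ (i\in I),\ h_i(x,y)=0\ (i\in J)\},
\end{equation}
where $I$ and $J$ form a partition of $\{1,\dots,p\}$ and
$h=(h_1,\dots,h_p)\colon\R^n\times\R^m\to\R^p$. By \citet{Robinson1976}, the
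Mangasarian--Fromovitz constraint qualification (MFCQ) characterizes R-regularity under
arbitrary small changes of the right-hand side. If MFCQ fails, some of these changes destroy
local solvability, so the parameters have to be restricted. Sufficient conditions based on the
relaxed constant rank constraint qualification (RCRCQ) are due to \citet{MS2011} and
\citet{BMR2020}. Both MFCQ and RCRCQ imply the condition RCPLD of \citet{AHSS2012a},
which \citet{MB2019} used to study the Aubin property.
\citet[Theorems~3.3 and~3.6]{MM2020} proved that $\Gamma$ is R-regular at
$(\bar x,\bar y)$ w.r.t.\ its domain in two situations. In the first, the system is convex
in $y$, $\Gamma$ is locally bounded, and RCPLD holds on all of
$\{\bar x\}\times\Gamma(\bar x)$. In the second, RCPLD holds at $(\bar x,\bar y)$ and
$\Gamma$ is known in advance to be inner semicontinuous there.

Our main result, Theorem~\ref{thm:main}, turns these sufficient conditions into an
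equivalence with a stronger conclusion. It says that RCPLD at $(\bar x,\bar y)$ holds
\emph{if and only if} the system is R-regular w.r.t.\ all parameters and right-hand sides for
which it has a solution in a fixed small ball around $\bar y$. It identifies the exact
modulus, and it provides a single map, piecewise $C^k$ for $C^k$ data, which retracts a
neighborhood of $\bar y$ into the perturbed feasible sets and realizes the error bound.
Thus, it is an implicit function theorem under RCPLD. Both theorems of Mehlitz and
Minchenko follow. In the first of them, local boundedness can be deleted and RCPLD is needed
at the reference point only (Theorem~\ref{thm:onepoint}). Alternatively, for continuous
data, convexity can be replaced by connectedness of the one set $\Gamma(\bar x)$
(Theorem~\ref{thm:global}). For a fixed parametrization, RCPLD is not necessary, and
Theorem~\ref{thm:criterion} gives the exact condition: near the reference point, the
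transposed Jacobian at $(\bar x,\bar y)$ must not annihilate the vector of constraint
violations of any infeasible point.

The closest precursor of our retraction result is due to \citet{Lu2011}. Under the constant
rank constraint qualification, she obtained a continuity property of Aubin type and
piecewise smoothness of the Euclidean projector. The latter fails under RCPLD, see
Example~\ref{ex:projection}, so another construction is needed.
\citet[Theorem~3.3]{GM2017} characterized Robinson stability by the combination of inner
semicontinuity, error bounds at all nearby feasible points, and uniformly bounded
multipliers. For systems without parameters, error bounds are known under conditions weaker
than RCPLD, see \citet{AHSS2012b,ARS2025}, but already the first of these conditions does not suffice in
the parametric case, see Example~\ref{ex:criterion}. Also without parameters, and for locally
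Lipschitz derivatives, \citet{AHPS2025} showed that the error bound is equivalent to a
Polyak--\L ojasiewicz inequality for the squared violation and to relaxed quasinormality.
The criterion in Theorem~\ref{thm:criterion} is a parametric relative of this inequality
in which the Jacobian is frozen and no constant appears.

Section~\ref{sec:prelim} collects notation and elementary facts. In
Section~\ref{sec:main}, we construct the retraction and then relate it to RCPLD.
Section~\ref{sec:appl} treats parametric and bilevel optimization, and
Section~\ref{sec:concl} contains concluding comments.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and
$\norm{\cdot}_1$, $\norm{\cdot}_\infty$ for the sum and maximum norms. Open and closed balls
are denoted by $\U_\delta(y)$ and $\B_\delta(y)$. We set $\dist(y,\varnothing):=\infty$, and
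$\Pi(y,Y)$ is the projection of $y$ onto a nonempty closed convex set $Y$. If $Y$ is a closed
convex cone with polar $Y^\circ$, Moreau's theorem states that
$y=\Pi(y,Y)+\Pi(y,Y^\circ)$ is the unique decomposition of $y$ into orthogonal elements of
$Y$ and $Y^\circ$. An index set used as a subscript selects entries of a vector or rows of a
matrix.

Let $k\ge1$. A continuous map on an open set is $PC^k$ if each point has a neighborhood on
which the map is a pointwise selection of finitely many $C^k$ maps. Such maps are locally
Lipschitz continuous and directionally differentiable, and the class is closed under sums,
products, and compositions, see \citet[Chapter~4]{Scholtes2012}. We call
$\sigma\colon\R^q\to\R^m$ \emph{piecewise affine} if its graph is a finite union of convex
polyhedra. In this case, finitely many convex polyhedra cover $\R^q$ and $\sigma$ is affine
on each of them. Hence, $\sigma$ is a selection of finitely many affine maps, and
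subdividing line segments shows that it is globally Lipschitz continuous.

We need the following form of Carath\'eodory's lemma, see \citet[Lemma~1]{AHSS2012a}.

\begin{lemma}\label{lem:cara}
Let $K'$ and $J_0$ be disjoint finite sets, let $(v^i)_{i\in J_0}$ be linearly independent,
and let $v=\sum_{i\in K'\cup J_0}\mu_iv^i$ with $\mu_i>0$ for $i\in K'$. Then
$v=\sum_{i\in K\cup J_0}\lambda_iv^i$ for some $K\subset K'$ such that
$(v^i)_{i\in K\cup J_0}$ is linearly independent and $\lambda_i>0$ for $i\in K$.
\end{lemma}

\subsection{Constraint qualifications}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
A point $(\bar x,\bar y)$ with $\bar y\in\Gamma(\bar x)$ and a set $\Omega\subset\R^n$ with
$\bar x\in\Omega$ are given. On an open neighborhood of $(\bar x,\bar y)$, the derivative
$\nabla_yh$ exists, and $h$ and $\nabla_yh$ are continuous.
\end{assumption}

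Put $\bar I:=\{i\in I\mid h_i(\bar x,\bar y)=0\}$, $E:=\bar I\cup J$, and $g:=h_E$. Let
$G(x,y)$ be the matrix with rows $\nabla_yh_i(x,y)^\top$, $i\in E$, and let
$A:=G(\bar x,\bar y)$. For a vector $u$ indexed by a subset of $I\cup J$, we define its
\emph{violation} $[u]$ by $[u]_i:=\max\{u_i,0\}$ for $i\in I$ and $[u]_i:=u_i$ for $i\in J$.
The cone $C:=\{u\in\R^E\mid [u]=0\}$ has the polar
$C^\circ=\{\lambda\in\R^E\mid\lambda_{\bar I}\ge0\}$. For $u,u'\in\R^E$ and
$\lambda\in C^\circ$, we have
\[
 [u]=\Pi(u,C^\circ),\qquad
 \norm{[u]-[u']}_\infty\le\norm{u-u'},\qquad
 \lambda^\top u\le\norm{\lambda}_1\norm{[u]}_\infty .
\]
For $K\subset\bar I$ and $J_0\subset J$, the pair $(K,J_0)$ is called
\emph{positive-linearly dependent} if $A^\top\lambda=0$ for some nonzero $\lambda\in C^\circ$
supported in $K\cup J_0$, and positive-linearly independent otherwise. The next definition is
the parametric version of RCPLD used by \citet{MM2020}.

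\begin{definition}\label{def:RCPLD}
RCPLD holds at $(\bar x,\bar y)$ w.r.t.\ $\Omega$ if there are $J_0\subset J$ and a
neighborhood $U$ of $(\bar x,\bar y)$ such that
\begin{enumerate}
\item[(i)] the rows of $A_{J_0}$ form a basis of the row space of $A_J$,
\item[(ii)] $G_J$ has constant rank on $U\cap(\Omega\times\R^m)$, and
\item[(iii)] for each $K\subset\bar I$ with $(K,J_0)$ positive-linearly dependent, the rows
of $G_{K\cup J_0}$ are linearly dependent at every point of $U\cap(\Omega\times\R^m)$.
\end{enumerate}
\end{definition}

\subsection{Properties of set-valued mappings}

Let $\dom\Gamma:=\{x\mid\Gamma(x)\ne\varnothing\}$. The mapping $\Gamma$ is \emph{inner
semicontinuous} at $(\bar x,\bar y)$ w.r.t.\ $\Omega$ if $\dist(\bar y,\Gamma(x))\to0$ as
$x\to\bar x$ in $\Omega$. It is \emph{upper semicontinuous} at $\bar x$ if each open set
containing $\Gamma(\bar x)$ contains $\Gamma(x)$ for all $x$ near $\bar x$. We measure
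infeasibility by $\rho(x,y):=\norm{[h(x,y)]}_\infty$.

\begin{definition}
Let $\kappa>0$.
\begin{enumerate}
\item[(a)] $\Gamma$ is \emph{R-regular} at $(\bar x,\bar y)$ w.r.t.\ $\Omega$ with modulus
$\kappa$ if $\dist(y,\Gamma(x))\le\kappa\rho(x,y)$ for all $(x,y)\in\Omega\times\R^m$ near
$(\bar x,\bar y)$.
\item[(b)] A continuous map $R$ from a neighborhood of $(\bar x,\bar y)$ in $\R^n\times\R^m$
to $\R^m$ is a \emph{regular retraction} for $\Gamma$ at $(\bar x,\bar y)$ w.r.t.\ $\Omega$
with modulus $\kappa$ if
\begin{equation}\label{eq:retraction}
 R(x,y)\in\Gamma(x),\qquad\norm{R(x,y)-y}\le\kappa\rho(x,y)
\end{equation}
for all $(x,y)\in\Omega\times\R^m$ near $(\bar x,\bar y)$.
\end{enumerate}
\end{definition}

Property \eqref{eq:retraction} implies R-regularity and forces $R(x,y)=y$ for
$y\in\Gamma(x)$. Hence, the maps $R(\cdot,y)$ are local selections of $\Gamma$ on $\Omega$,
and one of them passes through each feasible pair in $\Omega\times\R^m$ near
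$(\bar x,\bar y)$.

We set $W_\delta:=\B_\delta(\bar x)\times\B_\delta(\bar y)$. Whenever this set is used,
$\delta>0$ is tacitly so small that $W_\delta$ lies in the neighborhood from
Assumption~\ref{ass} and $h_i<-\delta$ on $W_\delta$ for $i\in I\setminus\bar I$. On
$W_\delta$, feasibility then means $g(x,y)\in C$, and $\rho=\norm{[g]}_\infty$. Finally, put
\[
 e(x,y):=Ay-g(x,y),\qquad
 \varepsilon(\delta):=\max\{\norm{G(x,y)-A}\mid(x,y)\in W_\delta\}.
\]
Then $\varepsilon(\delta)\to0$ as $\delta\downarrow0$, and the mean value inequality gives
\begin{equation}\label{eq:e}
 \norm{e(x,y)-e(x,z)}\le\varepsilon(\delta)\norm{y-z}
 \qquad\text{for }(x,y),(x,z)\in W_\delta .
\end{equation}

\section{Necessary and sufficient conditions for R-regularity}\label{sec:main}

We first construct a map which is a regular retraction whenever $\Gamma$ is R-regular.
We then determine what RCPLD means in these terms. The following condition is imposed only
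where it is mentioned.
\begin{itemize}
\item[\textbf{(A1)}] For all $x\in\R^n$, $h_i(x,\cdot)$ is convex if $i\in I$ and affine if
$i\in J$.
\end{itemize}

\subsection{A characterization of R-regularity by retractions}

For $c\in\R^E$, let $P(c):=\{z\in\R^m\mid Az-c\in C\}$. This polyhedron is nonempty exactly
if $c$ belongs to the polyhedral convex cone $D:=A\R^m-C$. By the theorem of
\citet{Hoffman1952}, there is a smallest number $H\ge0$, the \emph{Hoffman constant} of $A$,
such that
\begin{equation}\label{eq:hoffman}
 \dist(y,P(c))\le H\norm{[Ay-c]}_\infty\qquad\text{for all }c\in D,\ y\in\R^m .
\end{equation}
Near the reference point, $z\in\Gamma(x)$ is equivalent to $z\in P(e(x,z))$. This suggests a
contraction argument with frozen Jacobian, as in \citet{Robinson1980}. The obstacle is that,
without MFCQ, the set $P(e(x,z))$ may be empty. We therefore replace $c$ by the nearest
consistent right-hand side $\hat c:=\Pi(c,D)$. This amounts to solving the linear system in
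the least-squares sense of \citet{Han1980}. For equations, a related iteration was studied by
\citet{BenIsrael1965}.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item[(a)] For $c\in\R^E$ and $z\in P(\hat c)$, we have $A^\top[Az-c]=0$.
\item[(b)] The map $\sigma_0(c,y):=\Pi(y,P(\hat c))$ is piecewise affine on
$\R^E\times\R^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $w:=\hat c-c$. Moreau's theorem for $D$ gives $-w\in D^\circ$ and $w^\top\hat c=0$.
The first relation means $A^\top w=0$ and $w\in C^\circ$. The vector $u:=Az-\hat c$ lies in
$C$, and $w^\top u=(A^\top w)^\top z-w^\top\hat c=0$. Since $Az-c=u+w$, Moreau's theorem for
$C$ yields $[Az-c]=w$.

(b) The relations $\hat c=\Pi(c,D)$ and $z=\Pi(y,P(\hat c))$ describe solutions of convex
quadratic programs with linear constraints, so they are equivalent to their
Karush--Kuhn--Tucker (KKT) systems. Once we decide which member of each complementary pair
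vanishes, these are linear equations and inequalities in $c,y,\hat c,z$ and the multipliers.
The graph of $\sigma_0$ is the union of the projections of the finitely many resulting
polyhedra.
\end{proof}

The next lemma is stated for a general piecewise affine map because we will use it twice.

\begin{lemma}\label{lem:fixed}
Let $\sigma\colon\R^E\times\R^m\to\R^m$ be piecewise affine with
$\sigma(A\bar y,\bar y)=\bar y$. Then there is a continuous map $Z$ on a neighborhood of
$(\bar x,\bar y)$ such that $Z(\bar x,\bar y)=\bar y$ and
\begin{equation}\label{eq:fixed}
 Z(x,y)=\sigma\bigl(e(x,Z(x,y)),y\bigr).
\end{equation}
If $h$ is $C^k$ near $(\bar x,\bar y)$, then $Z$ is $PC^k$ near this point.
\end{lemma}
\begin{proof}
Let $L$ be a Lipschitz constant of $\sigma$, and choose $\delta$ with
$L\varepsilon(\delta)\le1/2$. Consider the points $(x,y)\in W_\delta$ with
$L(\norm{g(x,\bar y)}+\norm{y-\bar y})\le\delta/2$; they form a neighborhood of
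$(\bar x,\bar y)$. By \eqref{eq:e}, the map $z\mapsto\sigma(e(x,z),y)$ has Lipschitz constant
$1/2$ on $\B_\delta(\bar y)$, and it moves $\bar y$ by at most $\delta/2$. Hence, it maps this
ball into itself and has a unique fixed point $Z(x,y)$ there. Clearly,
$Z(\bar x,\bar y)=\bar y$. With $z':=Z(x',y')$, the contraction property gives
\[
 \norm{Z(x,y)-z'}\le2L\bigl(\norm{g(x,z')-g(x',z')}+\norm{y-y'}\bigr),
\]
so $Z$ is continuous.

Let $h$ be $C^k$, and let $\sigma$ be a selection of the affine maps
$\ell_1,\dots,\ell_N$. For each $(x,y)$, the point $z=Z(x,y)$ solves one of the equations
\[
 z-\ell_j(e(x,z),y)=0 .
\]
By continuity, only indices $j$ with $\ell_j(A\bar y,\bar y)=\bar y$ occur for $(x,y)$ near
$(\bar x,\bar y)$. As $\nabla_ye(\bar x,\bar y)=0$, the derivative of the left-hand side
w.r.t.\ $z$ is the identity at $(x,y,z)=(\bar x,\bar y,\bar y)$. For each of these $j$, the
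classical implicit function theorem thus provides a locally unique $C^k$ solution $Z_j$.
Since $Z$ is continuous, it is a selection of the $Z_j$ near $(\bar x,\bar y)$.
\end{proof}

From now on, $R$ denotes the map which Lemma~\ref{lem:fixed} constructs from $\sigma_0$. It
exists without any constraint qualification, does not depend on $\Omega$, and is $PC^k$ near
$(\bar x,\bar y)$ if $h$ is $C^k$.

\begin{theorem}\label{thm:criterion}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Gamma$ is R-regular at $(\bar x,\bar y)$ w.r.t.\ $\Omega$.
\item[(b)] For all $(x,y)\in\Omega\times\R^m$ near $(\bar x,\bar y)$,
\begin{equation}\label{eq:kernel}
 A^\top[g(x,y)]=0\quad\Longrightarrow\quad y\in\Gamma(x).
\end{equation}
\item[(c)] $R$ is a regular retraction for $\Gamma$ at $(\bar x,\bar y)$ w.r.t.\ $\Omega$.
\end{enumerate}
In this case, every $\kappa>H$ is a modulus in (a) and (c).
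\end{theorem}
\begin{proof}
(a)$\Longrightarrow$(b): Let $\kappa$ be a modulus in (a), and choose $\delta$ with
$2\kappa\varepsilon(\delta)<1$. Take $(x,y)\in\Omega\times\R^m$ near $(\bar x,\bar y)$ with
$w:=[g(x,y)]\ne0$. There is $z\in\Gamma(x)$ with $\norm{y-z}\le2\kappa\norm w$. If $(x,y)$ is
close enough to $(\bar x,\bar y)$, then $(x,y),(x,z)\in W_\delta$. From $w\in C^\circ$,
$g(x,z)\in C$, and \eqref{eq:e}, we obtain
\[
 \norm w^2=w^\top g(x,y)\le w^\top\bigl(g(x,y)-g(x,z)\bigr)
 \le(A^\top w)^\top(y-z)+2\kappa\varepsilon(\delta)\norm w^2 .
\]
Hence, $A^\top w\ne0$.

(b)$\Longrightarrow$(c): Fix $\kappa>H$. Choose $\delta$ such that \eqref{eq:kernel} holds on
$W_\delta\cap(\Omega\times\R^m)$, $H\varepsilon(\delta)<1$, and
$H/(1-H\varepsilon(\delta))\le\kappa$. Let $(x,y)\in\Omega\times\R^m$ be so close to
$(\bar x,\bar y)$ that $(x,y),(x,z)\in W_\delta$, where $z:=R(x,y)$. Put $c:=e(x,z)$, so that
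$Az-c=g(x,z)$. By \eqref{eq:fixed}, $z=\Pi(y,P(\hat c))$. Lemma~\ref{lem:linear}(a) gives
$A^\top[g(x,z)]=0$, and \eqref{eq:kernel} yields $z\in\Gamma(x)$. Therefore, $z\in P(c)$, so
$c\in D$ and $\hat c=c$. Since $Ay-c=g(x,y)+e(x,y)-e(x,z)$, the estimates \eqref{eq:hoffman}
and \eqref{eq:e} show
\[
 \norm{y-z}=\dist(y,P(c))\le H\rho(x,y)+H\varepsilon(\delta)\norm{y-z}.
\]
Thus, $\norm{y-z}\le\kappa\rho(x,y)$.

(c)$\Longrightarrow$(a): This is immediate, with the same modulus.
\end{proof}

The criterion can decide R-regularity in cases where rank conditions do not.

\begin{example}\label{ex:criterion}
In both parts, $x\in\R$, the reference point is the origin, and $w:=[h(x,y)]$.
\begin{enumerate}
\item[(a)] Consider the inequalities $-y_2\le0$, $y_2-y_1^3\le0$, $x-y_1\le0$. The first two
violate RCPLD. Here, $A^\top w=(-w_3,w_2-w_1)$. If $x\ge0$ and $A^\top w=0$, then $y_1\ge0$
and $w_1=w_2$. Since $h_1+h_2=-y_1^3\le0$, it follows that $w=0$. If $x<0$, the point
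$y=(x,x^3/2)$ violates \eqref{eq:kernel}. So $\Gamma$ is R-regular w.r.t.\ $\Omega$ exactly if
$\Omega$ contains no sequence of negative numbers tending to $0$.
\item[(b)] Consider $y-x^2\le0$, $-y-x^2\le0$, $y^2\le0$. This system satisfies (A1), and
$\Gamma\equiv\{0\}$. The family of all three gradients has constant rank, which is here the
condition CRSC of \citet{AHSS2012b}. For $y=x^2\ne0$, however, $w=(0,0,x^4)$ and $A^\top w=0$.
Thus, $\Gamma$ is not R-regular w.r.t.\ $\dom\Gamma=\R$.
\end{enumerate}
\end{example}

\subsection{R-regularity and RCPLD}

We now let the right-hand side vary as well. For $b\in\R^p$ and $\delta>0$, put
\begin{align*}
 \widehat\Gamma(x,b)&:=\{y\in\R^m\mid[h(x,y)-b]=0\},\qquad
 \hat\rho(x,b,y):=\norm{[h(x,y)-b]}_\infty,\\
 \widehat\Omega_\delta&:=\{(x,b)\in\Omega\times\R^p\mid
 \widehat\Gamma(x,b)\cap\U_\delta(\bar y)\ne\varnothing\}.
\end{align*}
The mapping $\widehat\Gamma$ is of type \eqref{eq:Gamma} with parameter $(x,b)$. At
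$((\bar x,0),\bar y)$, it has the same matrix $A$ and the same constant $H$ as $\Gamma$.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] RCPLD holds at $(\bar x,\bar y)$ w.r.t.\ $\Omega$.
\item[(b)] For some $\delta>0$, $\widehat\Gamma$ is R-regular at $((\bar x,0),\bar y)$
w.r.t.\ $\widehat\Omega_\delta$.
\item[(c)] For some $\delta>0$, $\widehat\Gamma$ has a regular retraction at
$((\bar x,0),\bar y)$ w.r.t.\ $\widehat\Omega_\delta$.
\end{enumerate}
In this case, the infimum of the moduli equals $H$ in both (b) and (c). If $h$ is $C^k$ near
$(\bar x,\bar y)$, one $PC^k$ retraction serves for all moduli $\kappa>H$.
\end{theorem}

The proof of (a)$\Longrightarrow$(b) uses the known technique of bounding the multipliers of
a projection problem, see \citet{MS2011,GM2017,BMR2020,MM2020}. What we add in this part is
that one feasible point in a fixed ball is enough to run the argument.

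\begin{proof}
Theorem~\ref{thm:criterion}, applied to $\widehat\Gamma$, shows that (b) and (c) are
equivalent and provides the retraction for all $\kappa>H$. It remains to prove that (a) and
(b) are equivalent and that each modulus in (b) is at least $H$.

(a)$\Longrightarrow$(b): Let $J_0$ and $U$ be as in Definition~\ref{def:RCPLD}. By
compactness, there is $M>0$ such that $\norm{A^\top\lambda}\ge2\norm\lambda_1/M$ whenever
$\lambda\in C^\circ$ is supported in $K\cup J_0$ for some positive-linearly independent pair
$(K,J_0)$. Choose $\gamma$ with $W_\gamma\subset U$ and $4M\varepsilon(\gamma)\le1$.

We claim that for all $(x,z)\in W_\gamma$ with $x\in\Omega$ and all $\mu\in C^\circ$, there is
$\lambda\in C^\circ$ with
\begin{equation}\label{eq:mult}
 \begin{gathered}
 G(x,z)^\top\lambda=G(x,z)^\top\mu,\qquad
 \norm\lambda_1\le M\norm{G(x,z)^\top\mu},\\
 \lambda_i=0\ \text{ for all }i\in\bar I\text{ with }\mu_i=0 .
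 \end{gathered}
\end{equation}
Indeed, each vector $\lambda$ of the kind used to define $M$ satisfies
$\norm{G(x,z)^\top\lambda}\ge\norm\lambda_1/M$. Taking $K=\varnothing$, we see that the rows
of $G_{J_0}(x,z)$ are linearly independent. By (ii), they span the row space of $G_J(x,z)$.
Lemma~\ref{lem:cara} now represents $G(x,z)^\top\mu$ as $G(x,z)^\top\lambda$, where
$\lambda\in C^\circ$ is supported in $K\cup J_0$, $K\subset\{i\in\bar I\mid\mu_i>0\}$, and the
rows of $G_{K\cup J_0}(x,z)$ are linearly independent. By (iii), $(K,J_0)$ is
positive-linearly independent, and \eqref{eq:mult} follows.

Put $\delta:=\gamma/4$. Let $(x,b)\in\widehat\Omega_\delta$ with $\norm{x-\bar x}<\delta$ and
$\norm b<\delta$, and let $y\in\U_\delta(\bar y)$. The set
\[
 Y:=\widehat\Gamma(x,b)\cap\B_\gamma(\bar y)=\{v\in\B_\gamma(\bar y)\mid g(x,v)-b_E\in C\}
\]
is compact and meets $\U_\delta(\bar y)$. A point $z\in Y$ nearest to $y$ therefore satisfies
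$\norm{z-y}<2\delta$ and $\norm{z-\bar y}<3\delta$. For $\nu\in\mathbb N$, let $z^\nu$
minimize
\[
 v\mapsto\norm{v-y}^2+\norm{v-z}^2+\nu\norm{[g(x,v)-b_E]}^2
\]
on $\B_\gamma(\bar y)$. The minimal value is at most $\norm{z-y}^2$. Thus, each accumulation
point $v$ of $(z^\nu)$ lies in $Y$ and satisfies $\norm{v-y}^2+\norm{v-z}^2\le\norm{z-y}^2$.
This shows $z^\nu\to z$. For large $\nu$, the minimizer is interior, and so
\[
 G(x,z^\nu)^\top\mu^\nu=y+z-2z^\nu,\qquad\mu^\nu:=\nu[g(x,z^\nu)-b_E]\in C^\circ .
\]
Moreover, for large $\nu$, $\mu^\nu_i=0$ for all $i\in\bar I$ with $h_i(x,z)<b_i$. We apply
\eqref{eq:mult} to $\mu^\nu$ at $(x,z^\nu)$ and pass to the limit along a subsequence. This
gives $\lambda\in C^\circ$ with
\[
 G(x,z)^\top\lambda=y-z,\qquad\norm\lambda_1\le M\norm{y-z},\qquad
 \lambda^\top(g(x,z)-b_E)=0 .
\]
As $G$ differs from $G(x,z)$ by at most $2\varepsilon(\gamma)$ on $W_\gamma$, we conclude that
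\begin{align*}
 \norm{y-z}^2=\lambda^\top G(x,z)(y-z)
 &\le\lambda^\top\bigl(g(x,y)-g(x,z)\bigr)+2\varepsilon(\gamma)\norm\lambda_1\norm{y-z}\\
 &\le\lambda^\top\bigl(g(x,y)-b_E\bigr)+\tfrac12\norm{y-z}^2\\
 &\le M\norm{y-z}\,\hat\rho(x,b,y)+\tfrac12\norm{y-z}^2 .
\end{align*}
Hence, $\dist(y,\widehat\Gamma(x,b))\le2M\hat\rho(x,b,y)$.

(b)$\Longrightarrow$(a): Let the estimate in (b) hold with modulus $\kappa$ on an open
neighborhood $V$ of $(\bar x,0,\bar y)$. Choose $\eta>0$ and then a neighborhood $U$ of
$(\bar x,\bar y)$ so small that all $(x,z)\in U$ satisfy $z\in\U_\delta(\bar y)$,
$h_i(x,z)<\eta$ for $i\in I$, $\norm{g(x,z)}_\infty<\eta$, and $(x,b,z)\in V$ whenever
$\norm b_\infty\le\eta$.

Fix $(x,z)\in U$ with $x\in\Omega$ and a set $K\subset\bar I$. Put $B:=G_{K\cup J}(x,z)$ and
$T:=\{d\in\R^m\mid[Bd]=0\}$. We first show
\begin{equation}\label{eq:cone}
 \dist(d,T)\le\kappa\norm{[Bd]}_\infty\qquad\text{for all }d\in\R^m .
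\end{equation}
Define $b_i:=h_i(x,z)$ for $i\in K\cup J$ and $b_i:=\eta$ for $i\in I\setminus K$. Then
$z\in\widehat\Gamma(x,b)$, so $(x,b)\in\widehat\Omega_\delta$, and $K$ is the set of
inequalities active at $z$. Consequently, $\hat\rho(x,b,z+td)=t\norm{[Bd]}_\infty+o(t)$ as
$t\downarrow0$. By (b), there are vectors $d_t$ with $z+td_t\in\widehat\Gamma(x,b)$ and
$\norm{d_t-d}\le\kappa\norm{[Bd]}_\infty+o(1)$. Every accumulation point of $d_t$ as
$t\downarrow0$ lies in $T$. This proves \eqref{eq:cone}.

For $K=\varnothing$, \eqref{eq:cone} gives $\norm d\le\kappa\norm{G_J(x,z)d}$ for all $d$
orthogonal to the kernel of $G_J(x,z)$. So all nonzero singular values of $G_J(x,z)$ are at
least $1/\kappa$. Singular values depend continuously on the matrix, and (ii) follows after
shrinking $U$. Choose $J_0$ as in (i). Shrinking $U$ again, we may assume that the rows of
$G_{J_0}$ span the row space of $G_J$ on $U\cap(\Omega\times\R^m)$.

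To verify (iii), let $(K,J_0)$ be positive-linearly dependent, and let $\lambda$ be an
associated multiplier. By (i), $\lambda_K\ne0$. Suppose that the rows of $G_{K\cup J_0}(x,z)$
are linearly independent at some $(x,z)\in U$ with $x\in\Omega$. Then there is $d$ with
$G_{J_0}(x,z)d=0$ and $G_K(x,z)d=(1,\dots,1)^\top$. It follows that $G_J(x,z)d=0$ and
$\norm{[Bd]}_\infty=1$. By \eqref{eq:cone}, some $d'\in T$ satisfies $\norm{d-d'}\le\kappa$.
Hence,
\[
 0<\norm{\lambda_K}_1=\lambda^\top G(x,z)d\le\lambda^\top G(x,z)(d-d')
 \le\kappa\norm{G(x,z)^\top\lambda}.
\]
Since $A^\top\lambda=0$, this is impossible for $(x,z)$ close to $(\bar x,\bar y)$. There are
only finitely many sets $K$, so (iii) holds on a suitable neighborhood.

Finally, we show $H\le\kappa$. Let $c\in D$, $y\in\R^m$, $v:=\Pi(y,P(c))$, and
$K:=\{i\in\bar I\mid(Av)_i=c_i\}$. We use \eqref{eq:cone} at $(x,z)=(\bar x,\bar y)$. Here,
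$T$ is the tangent cone to $P(c)$ at $v$, so $y-v\in T^\circ$. Thus,
\[
 \dist(y,P(c))=\dist(y-v,T)\le\kappa\norm{[A_{K\cup J}(y-v)]}_\infty
 \le\kappa\norm{[Ay-c]}_\infty ,
\]
and minimality of $H$ completes the proof.
\end{proof}

We return to the mapping $\Gamma$ itself.

\begin{theorem}\label{thm:onepoint}
Let RCPLD hold at $(\bar x,\bar y)$ w.r.t.\ $\dom\Gamma$.
\begin{enumerate}
\item[(a)] There is $\delta>0$ such that $R$ is a regular retraction for $\Gamma$ at
$(\bar x,\bar y)$ w.r.t.\
$\Omega_\delta:=\{x\mid\Gamma(x)\cap\U_\delta(\bar y)\ne\varnothing\}$.
\item[(b)] If (A1) holds, then $R$ is a regular retraction w.r.t.\ $\dom\Gamma$. In
particular, $\Gamma$ is R-regular at $(\bar x,\bar y)$ w.r.t.\ $\dom\Gamma$.
\end{enumerate}
In both cases, every $\kappa>H$ is a modulus.
\end{theorem}
\begin{proof}
Take $\delta$ and a modulus $\kappa$ from Theorem~\ref{thm:main}(b) with
$\Omega:=\dom\Gamma$. Setting $b=0$ and applying Theorem~\ref{thm:criterion} gives (a).

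For (b), it suffices to show that each $x\in\dom\Gamma$ near $\bar x$ lies in
$\Omega_\delta$. Put $r:=[h(x,\bar y)]$. For $x$ near $\bar x$, we have
$\kappa\norm r_\infty\le\delta/2$, and all points $(x,tr,\bar y)$, $t\in[0,1]$, lie in the
neighborhood from Theorem~\ref{thm:main}(b). By (A1), the set
$\{(t,y)\in[0,1]\times\R^m\mid y\in\widehat\Gamma(x,tr)\}$ is closed and convex. It contains
$(1,\bar y)$ and a point with $t=0$. Hence,
\[
 \theta(t):=\dist(\bar y,\widehat\Gamma(x,tr))
\]
is finite, convex, and lower semicontinuous on $[0,1]$, and therefore continuous. If
$\theta(t)<\delta$, then $(x,tr)\in\widehat\Omega_\delta$, so
$\theta(t)\le\kappa(1-t)\norm r_\infty\le\delta/2$. Thus, $\theta$ takes no value in
$(\delta/2,\delta)$. From $\theta(1)=0$, we get $\theta(0)\le\delta/2$, and so
$x\in\Omega_\delta$.
\end{proof}

If $\Gamma$ is inner semicontinuous at $(\bar x,\bar y)$ w.r.t.\ $\dom\Gamma$, then
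$\Omega_\delta$ and $\dom\Gamma$ agree near $\bar x$. So part (a) contains
\citet[Theorem~3.6]{MM2020}. Part (b), applied at each point of
$\{\bar x\}\times\Gamma(\bar x)$, contains their Theorem~3.3. The following example satisfies
neither the boundedness assumption nor the constraint qualification of that theorem. It also
shows, by a mechanism going back to \citet{Robinson1982}, that $R$ cannot be replaced by the
Euclidean projection.

\begin{example}\label{ex:projection}
For $x\in\R^2$ and $y\in\R^3$, consider the convex $C^1$ system
\[
 y_2\le0,\quad x_1y_1+y_2-x_2\le0,\quad y_3\le0,\quad-y_3\le0,\quad\max\{0,y_1-1\}^2\le0 .
\]
All images of $\Gamma$ are unbounded, and RCPLD fails at $x=0$, $y=(1,0,0)$. At the origin,
MFCQ and RCRCQ fail. However, each positive-linearly dependent subfamily contains the fifth
gradient, which vanishes nearby, or both the third and the fourth. So RCPLD holds at the
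origin, and Theorem~\ref{thm:onepoint} yields a $PC^1$ regular retraction. On the other hand,
for $s,t>0$, the KKT conditions show
\[
 \Pi\bigl((0,t,0),\Gamma(s,0)\bigr)=(0,0,0),\qquad
 \Pi\bigl((0,t,0),\Gamma(s,-ts^2)\bigr)=(-ts,0,0).
\]
Hence, $(x,y)\mapsto\Pi(y,\Gamma(x))$ is not Lipschitz continuous near the origin.
\end{example}

Piecewise smoothness cannot be improved to differentiability, even for linear systems.

\begin{example}
Let $\Gamma(x):=\{y\in\R\mid x_1\le y,\ x_2\le y,\ y\le x_3,\ y\le x_4\}$. Suppose that a
function which is differentiable at $0$, with gradient $a$, is a selection of $\Gamma$ on
$\dom\Gamma$ near $0$. By homogeneity, $a^\top x\in\Gamma(x)$ for all $x\in\dom\Gamma$. At
$(-1,0,0,0)$, $(0,-1,0,0)$, $(0,0,1,0)$, and $(0,0,0,1)$, the image of $\Gamma$ is $\{0\}$.
Thus, $a=0$, which contradicts $\Gamma(1,1,1,1)=\{1\}$.
\end{example}

If RCPLD holds along all of $\Gamma(\bar x)$, convexity can be replaced by connectedness.
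Note that the compactness and upper semicontinuity required below are automatic if $h$ is
continuous and $\Gamma$ is locally bounded at $\bar x$.

\begin{theorem}\label{thm:global}
Let $\Gamma(\bar x)$ be compact and connected, and let $\Gamma$ be upper semicontinuous at
$\bar x$. Suppose that Assumption~\ref{ass} and RCPLD w.r.t.\ $\dom\Gamma$ hold at each point
of $\{\bar x\}\times\Gamma(\bar x)$. Then there are open sets $U\ni\bar x$ and
$O\supset\Gamma(\bar x)$, a number $\kappa>0$, and a continuous map $Q\colon U\times O\to\R^m$
such that, for all $x\in U\cap\dom\Gamma$ and $y\in O$,
\[
 Q(x,y)\in\Gamma(x)\subset O,\qquad\norm{Q(x,y)-y}\le\kappa\rho(x,y),
\]
and $\Gamma(x)$ is homotopy equivalent to $\Gamma(\bar x)$. If $h$ is $C^k$, then $Q$ can be
chosen $PC^k$.
\end{theorem}
\begin{proof}
We begin with inner semicontinuity. Let $x^\nu\to\bar x$ in $\dom\Gamma$. By upper
semicontinuity and the compactness theorem for set convergence
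\citep[Theorem~4.18]{RW1998}, a subsequence of $(\Gamma(x^\nu))$, not relabeled, converges in
the sense of Painlev\'e and Kuratowski to a nonempty closed set $Y\subset\Gamma(\bar x)$. Let
$z\in Y$, and apply Theorem~\ref{thm:onepoint}(a) at $(\bar x,z)$. For large $\nu$, $x^\nu$
lies in the associated set $\Omega_\delta$. Hence, for each $y\in\Gamma(\bar x)$ near $z$,
$\dist(y,\Gamma(x^\nu))$ is bounded by a multiple of $\rho(x^\nu,y)$, which tends to $0$. So
$Y$ is relatively open in $\Gamma(\bar x)$, and connectedness gives $Y=\Gamma(\bar x)$. As the
original sequence was arbitrary, $\Gamma$ is inner semicontinuous w.r.t.\ $\dom\Gamma$ at each
point of $\{\bar x\}\times\Gamma(\bar x)$. By Theorem~\ref{thm:onepoint}(a), it has a regular
retraction w.r.t.\ $\dom\Gamma$ at each of these points.

Next, we glue the local retractions. By compactness, there are balls $\U_{\gamma_j}(y^j)$,
$j=1,\dots,N$, covering $\Gamma(\bar x)$, an open set $U\ni\bar x$, and continuous
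(respectively $PC^k$) maps $R_j$ on $U\times\U_{4\gamma_j}(y^j)$ which satisfy
\eqref{eq:retraction} for $x\in\dom\Gamma$ with a common modulus $\kappa_0$. Let
$\chi_j\colon\R^m\to[0,1]$ be smooth, equal to $1$ on $\B_{2\gamma_j}(y^j)$, and equal to $0$
outside $\B_{3\gamma_j}(y^j)$. On $U\times\R^m$, define
\begin{gather*}
 T_j(x,y):=y+\chi_j(y)\bigl(R_j(x,y)-y\bigr),\\
 Q_0(x,y):=y,\qquad Q_j(x,y):=T_j(x,Q_{j-1}(x,y)),
\end{gather*}
where $T_j(x,y):=y$ if $R_j(x,y)$ is undefined. These maps are continuous (respectively
$PC^k$), and $Q_j(\bar x,y)=y$ for $y\in\Gamma(\bar x)$. For $x\in U\cap\dom\Gamma$ and all
$y$, we have $\norm{T_j(x,y)-y}\le\kappa_0\rho(x,y)$.

Choose $0<\tau\le\min_j\gamma_j$ and shrink $U$ such that $\nabla_yh$ exists and is bounded in
norm by some $L$ on $U\times(\Gamma(\bar x)+\B_{2\tau}(0))$. After shrinking $U$ once more, we
find an open set $O\supset\Gamma(\bar x)$, contained in both $\Gamma(\bar x)+\B_\tau(0)$ and
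$\bigcup_j\U_{\gamma_j}(y^j)$, such that $\Gamma(x)\subset O$ for $x\in U$ and
$\norm{Q_j(x,y)-y}\le\tau$ on $U\times O$ for all $j$. Put $Q:=Q_N$.

Let $x\in U\cap\dom\Gamma$ and $y\in O$. Since $\rho(x,\cdot)$ has Lipschitz constant $L$ on
$\B_\tau(y)$, induction gives $\rho(x,Q_j(x,y))\le(1+\kappa_0L)^j\rho(x,y)$. Summing the $N$
displacements, we obtain the asserted estimate with $\kappa:=N\kappa_0(1+\kappa_0L)^N$. Pick
$j$ with $y\in\U_{\gamma_j}(y^j)$. Then $\chi_j(Q_{j-1}(x,y))=1$, so
$Q_j(x,y)\in\Gamma(x)$. The remaining maps do not move this point. Hence,
$Q(x,y)\in\Gamma(x)$.

Finally, choose $\tau'>0$ with $\Gamma(\bar x)+\B_{3\tau'}(0)\subset O$. By upper
semicontinuity and continuity of $Q$, we may shrink $U$ such that, for
$x\in U\cap\dom\Gamma$, we have $\Gamma(x)\subset\Gamma(\bar x)+\B_{\tau'}(0)$ and the maps
$Q(x,\cdot)\colon\Gamma(\bar x)\to\Gamma(x)$ and
$Q(\bar x,\cdot)\colon\Gamma(x)\to\Gamma(\bar x)$ move points by at most $\tau'$. For either
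composition of these two maps, the straight-line homotopy to the identity stays in $O$.
Composing it with the retraction of $O$ onto the respective feasible set shows that the two
maps are homotopy inverses.
\end{proof}

Connectedness cannot be omitted, by \citet[Example~3.7]{MM2020}. Under MFCQ, compact feasible
sets are even stable up to homeomorphism, see \citet{GJR1986}. This fails under RCPLD: the
nonconvex system $1\le\norm y^2\le1+x$, $y\in\R^2$, satisfies the assumptions of
Theorem~\ref{thm:global} at $\bar x=0$, and it deforms a circle into an annulus.

\section{Applications}\label{sec:appl}

\subsection{Parametric optimization}

Let $f\colon\R^n\times\R^m\to\R$ be given. We denote by $\varphi(x)$ and $S(x)$ the optimal
value and the solution set of
\[
 \min_y\{f(x,y)\mid y\in\Gamma(x)\}.
\]
The set $S(x)$ is described by the constraints of $\Gamma$ and the inequality
$f(x,y)-\varphi(x)\le0$, which is active at each solution. Following \citet{MM2020}, we write
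RCPLD$_S$ for the conditions of Definition~\ref{def:RCPLD} applied to this enlarged system.
They involve only $\nabla_yf$ and $\nabla_yh$, and they imply RCPLD for $\Gamma$.

For convex problems, \citet[Theorem~4.8 and Remark~4.14]{MM2020} obtain R-regularity of $S$
from local boundedness of $\Gamma$ and RCPLD$_S$ on all of $\{\bar x\}\times S(\bar x)$. We
show that one point suffices, that solvability of the nearby problems follows without
boundedness, and that solutions can be selected in a piecewise smooth way.

\begin{theorem}\label{thm:solution}
Let $f$ and $h$ be $C^k$, let (A1) hold, and let $f(x,\cdot)$ be convex for all $x$. Suppose
that $\bar y\in S(\bar x)$ and that RCPLD$_S$ holds at $(\bar x,\bar y)$ w.r.t.\
$\dom\Gamma$. Then the following assertions hold.
\begin{enumerate}
\item[(a)] There is a $PC^k$ map $s$ near $\bar x$ with $s(\bar x)=\bar y$ and $s(x)\in S(x)$
for all $x\in\dom\Gamma$ near $\bar x$. In particular, $\dom S$ and $\dom\Gamma$ agree near
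$\bar x$, and $\varphi$ coincides there, on $\dom\Gamma$, with a $PC^k$ function.
\item[(b)] There are a $PC^k$ map $R_S$ near $(\bar x,\bar y)$ and $\kappa>0$ such that, for
all $(x,y)\in\dom\Gamma\times\R^m$ near $(\bar x,\bar y)$,
\[
 R_S(x,y)\in S(x),\qquad
 \norm{R_S(x,y)-y}\le\kappa\max\{\rho(x,y),f(x,y)-\varphi(x)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $a:=\nabla_yf(\bar x,\bar y)$. Minimizers at which RCPLD holds are KKT points
\citep{AHSS2012a}, so $a+A^\top\bar\lambda=0$ for some $\bar\lambda\in C^\circ$. Consider the
linear program
\begin{equation}\tag{LP$(c)$}
 \min_z\{a^\top z\mid z\in P(c)\}.
\end{equation}
On $P(c)$, we have $a^\top z\ge-\bar\lambda^\top c$. Thus, LP$(c)$ is solvable for each
$c\in D$, and $\bar y$ solves LP$(A\bar y)$. Let $\sigma(c,y)$ be the projection of $y$ onto
the solution set of LP$(\hat c)$. This set equals $\{z\in P(\hat c)\mid a^\top z\le a^\top v\}$
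for any KKT point $v$ of LP$(\hat c)$. Adding the KKT system for $v$ to the argument for
Lemma~\ref{lem:linear}(b) shows that $\sigma$ is piecewise affine. Let $Z$ be the map from
Lemma~\ref{lem:fixed}, and put $s(x):=Z(x,\bar y)$.

Let $x\in\dom\Gamma$ be near $\bar x$, $z:=s(x)$, and $c:=e(x,z)$. Since $z\in P(\hat c)$,
Lemma~\ref{lem:linear}(a) gives $A^\top[g(x,z)]=0$. By Theorems~\ref{thm:onepoint}(b)
and~\ref{thm:criterion}, $z\in\Gamma(x)$. Hence, $\hat c=c$, and $z$ solves LP$(c)$. Recall
that $Az-c=g(x,z)$. The KKT conditions of LP$(c)$ and Lemma~\ref{lem:cara} thus give a set
$K\subset\bar I$ with $h_K(x,z)=0$ such that $A_{K\cup J_0}$ has full row rank and
\[
 a+A_{K\cup J_0}^\top\lambda=0,\qquad\lambda_i>0\quad(i\in K).
\]
The vector $\lambda$ is determined by $K$, so only finitely many pairs $(K,\lambda)$ can
occur. For $x$ near $\bar x$, the matrix $B:=G_{K\cup J_0}(x,z)$ therefore has full row rank.
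By RCPLD$_S$, its rows together with $\nabla_yf(x,z)^\top$ are linearly dependent.
Consequently,
\[
 \nabla_yf(x,z)+B^\top\lambda'=0\qquad\text{for}\qquad
 \lambda':=-(BB^\top)^{-1}B\,\nabla_yf(x,z).
\]
For $x$ near $\bar x$, the vector $\lambda'$ is close to $\lambda$, so $\lambda'_i>0$ for
$i\in K$. Thus, $z$ is a KKT point of the original convex program, and $z\in S(x)$.

(b) The mapping $\Lambda(x,\alpha):=\{y\in\Gamma(x)\mid f(x,y)-\alpha\le0\}$ is of type
\eqref{eq:Gamma} and satisfies (A1). As $\dom\Lambda\subset\dom\Gamma\times\R$, it satisfies
RCPLD at $((\bar x,\varphi(\bar x)),\bar y)$ w.r.t.\ $\dom\Lambda$.
Theorem~\ref{thm:onepoint}(b) provides a $PC^k$ regular retraction $R_\Lambda$ w.r.t.\
$\dom\Lambda$. By (a), $\Lambda(x,f(x,s(x)))=S(x)\ne\varnothing$ for $x\in\dom\Gamma$ near
$\bar x$. Hence, $R_S(x,y):=R_\Lambda\bigl((x,f(x,s(x))),y\bigr)$ has the required
properties.
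\end{proof}

\subsection{Bilevel optimization}

For a locally Lipschitz continuous function $F$ and a closed set $X\subset\R^n$, consider
\begin{equation}\label{eq:BPP}
 \min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\}.
\end{equation}
We use \emph{partial calmness} in its equivalent form as an exact penalty property, see
\citet[Proposition~3.3]{YeZhu1995}: a local minimizer of \eqref{eq:BPP} is partially calm if,
for some $\mu>0$, it is a local minimizer of $F(x,y)+\mu(f(x,y)-\varphi(x))$ subject to
$x\in X$ and $y\in\Gamma(x)$. The next result removes local boundedness from
\citet[Theorem~4.19(a)]{MM2020} and requires the constraint qualification only at the
minimizer.

\begin{corollary}
Let $(\bar x,\bar y)$ be a local minimizer of \eqref{eq:BPP} which satisfies the assumptions
of Theorem~\ref{thm:solution}. Then it is partially calm.
\end{corollary}
\begin{proof}
Let $L>0$ be a Lipschitz constant of $F$ near $(\bar x,\bar y)$. If $x\in X$,
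$y\in\Gamma(x)$, and $(x,y)$ is near $(\bar x,\bar y)$, then $(x,R_S(x,y))$ is feasible for
\eqref{eq:BPP} and near $(\bar x,\bar y)$ as well. Therefore,
\[
 F(\bar x,\bar y)\le F(x,R_S(x,y))\le F(x,y)+L\kappa\bigl(f(x,y)-\varphi(x)\bigr).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

MFCQ characterizes R-regularity under all small changes of the right-hand side. We have shown
that RCPLD characterizes it under those changes which keep the system locally solvable, and
that the exact modulus is then the Hoffman constant of the Jacobian. For a fixed
parametrization, R-regularity is equivalent to the implication \eqref{eq:kernel}, and for
smooth data it is always realized by a piecewise smooth retraction. Convexity, connectedness,
and inner semicontinuity serve only to pass from solvability of the perturbed system to
solvability near the reference point. Our construction relies on the polyhedrality of the
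linearized system, and we make no claim about nonpolyhedral conic constraints.

\begin{thebibliography}{99}

\bibitem[Andreani et~al.(2012a)]{AHSS2012a}
R.~Andreani, G.~Haeser, M.~L. Schuverdt, and P.~J.~S. Silva.
A relaxed constant positive linear dependence constraint qualification and applications.
\emph{Mathematical Programming}, 135:255--273, 2012a.

\bibitem[Andreani et~al.(2012b)]{AHSS2012b}
R.~Andreani, G.~Haeser, M.~L. Schuverdt, and P.~J.~S. Silva.
Two new weak constraint qualifications and applications.
\emph{SIAM Journal on Optimization}, 22:1109--1135, 2012b.

\bibitem[Andreani et~al.(2025a)]{ARS2025}
R.~Andreani, M.~da~Rosa, and L.~D. Secchin.
A new constant-rank-type condition related to MFCQ and local error bounds.
Preprint, Optimization Online, 2025a, revised 2026.

\bibitem[Andreani et~al.(2025b)]{AHPS2025}
R.~Andreani, G.~Haeser, R.~W. Prado, and L.~D. Secchin.
Primal-dual global convergence of an augmented Lagrangian method under the error bound
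condition. Preprint, Optimization Online, 2025b, revised 2026.

\bibitem[Bednarczuk et~al.(2020)]{BMR2020}
E.~M. Bednarczuk, L.~I. Minchenko, and K.~E. Rutkowski.
On Lipschitz-like continuity of a class of set-valued mappings.
\emph{Optimization}, 69:2535--2549, 2020.

\bibitem[Ben-Israel(1965)]{BenIsrael1965}
A.~Ben-Israel.
A modified Newton--Raphson method for the solution of systems of equations.
\emph{Israel Journal of Mathematics}, 3:94--98, 1965.

\bibitem[Gfrerer and Mordukhovich(2017)]{GM2017}
H.~Gfrerer and B.~S. Mordukhovich.
Robinson stability of parametric constraint systems via variational analysis.
\emph{SIAM Journal on Optimization}, 27:438--465, 2017.

\bibitem[Guddat et~al.(1986)]{GJR1986}
J.~Guddat, H.~Th. Jongen, and J.~R\"uckmann.
On stability and stationary points in nonlinear optimization.
\emph{Journal of the Australian Mathematical Society, Series B}, 28:36--56, 1986.

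\bibitem[Han(1980)]{Han1980}
S.-P. Han.
Least-squares solution of linear inequalities.
Technical report, Mathematics Research Center, University of Wisconsin--Madison, 1980.

\bibitem[Hoffman(1952)]{Hoffman1952}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Lu(2011)]{Lu2011}
S.~Lu.
Implications of the constant rank constraint qualification.
\emph{Mathematical Programming}, 126:365--392, 2011.

\bibitem[Mehlitz and Minchenko(2020)]{MM2020}
P.~Mehlitz and L.~I. Minchenko.
R-regularity of set-valued mappings under the relaxed constant positive linear dependence
constraint qualification with applications to parametric and bilevel optimization.
arXiv:2005.06768, 2020.

\bibitem[Minchenko and Borisenko(2019)]{MB2019}
L.~I. Minchenko and O.~F. Borisenko.
A sufficient condition for the pseudo-Lipschitz property of a system of parametric equalities
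and inequalities (in Russian).
\emph{Proceedings of the National Academy of Sciences of Belarus, Physics and Mathematics
Series}, 55:283--287, 2019.

\bibitem[Minchenko and Stakhovski(2011)]{MS2011}
L.~I. Minchenko and S.~Stakhovski.
Parametric nonlinear programming problems under the relaxed constant rank condition.
\emph{SIAM Journal on Optimization}, 21:314--332, 2011.

\bibitem[Robinson(1976)]{Robinson1976}
S.~M. Robinson.
Stability theory for systems of inequalities, part II: differentiable nonlinear systems.
\emph{SIAM Journal on Numerical Analysis}, 13:497--513, 1976.

\bibitem[Robinson(1980)]{Robinson1980}
S.~M. Robinson.
Strongly regular generalized equations.
\emph{Mathematics of Operations Research}, 5:43--62, 1980.

\bibitem[Robinson(1982)]{Robinson1982}
S.~M. Robinson.
Generalized equations and their solutions, part II: applications to nonlinear programming.
\emph{Mathematical Programming Study}, 19:200--221, 1982.

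\bibitem[Rockafellar and Wets(1998)]{RW1998}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem[Scholtes(2012)]{Scholtes2012}
S.~Scholtes.
\emph{Introduction to Piecewise Differentiable Equations}. Springer, New York, 2012.

\bibitem[Ye and Zhu(1995)]{YeZhu1995}
J.~J. Ye and D.~L. Zhu.
Optimality conditions for bilevel programming problems.
\emph{Optimization}, 33:9--27, 1995.

\end{thebibliography}

\end{document}
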